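\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\SRR}{\mathcal{SRR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\ku}{\kappa_{\mathrm{unif}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{The exact price of depth in regularised tree search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularised reinforcement learning uses tree search to recommend policies, values, and Q-values.
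Existing guarantees on the recommender regret require at least as many simulations as the tree has leaves, and do not say how the regulariser affects this cost.
We determine its exact exponential growth rate for every strongly convex, H\"older continuous regulariser.
In deterministic trees with $K$ actions, depth $H$, and mean rewards in $[0,1]$, accurate recommendations take $\exp(\kappa H+o(H))$ simulations, where $\kappa$ is given by an explicit variational formula on the simplex.
Below this threshold the worst-case value error is linear in $H$, and above it every notion of recommender regret is exponentially small.
We always have $\kappa<\log K$, so an exponentially small fraction of the tree suffices.
For entropy at inverse temperature $\omega$, $1/\kappa=1/\omega+1/\log K$.
It follows that uniform sampling is exponentially suboptimal for every symmetric regulariser, and that entropy has the smallest exponent among all regularisers with the same range.
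\end{abstract}

\section{Introduction}

Regularised reinforcement learning (RL) algorithms use Monte Carlo tree search (MCTS) to improve the estimates on which they train and act \citep{xiao,dam21}.
\citet{vucetic} measure the quality of these estimates by the \emph{recommender regret}, and ask how a sampling budget should be spent to minimise it.
For a tree with $K$ actions and depth $H$, they show that $T$ uniform simulations give regret $\tilde O(\sqrt{K^{3H}/T})$, and they advocate uniform sampling because it minimises their upper bound.
Their lower bounds are for bandits, where $H=1$.
This leaves open the exponential dependence on depth, which is what decides whether search is affordable.

Without regularisation, a single leaf can change the value at the root, and order $K^H$ simulations are necessary \citep{kms}.
With regularisation this argument fails, because a policy that heads for one leaf pays a penalty at every step.
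However, it is not clear how an algorithm could profit.
A regularised backup is a nonlinear function of all the children of a node, while in a sparse sample of the tree most deep nodes have only one sampled child.

We show that every regulariser makes search exponentially cheaper, and we compute by exactly how much. Our contributions are:
\begin{itemize}[nosep,leftmargin=12pt]
\item We define the \textbf{depth exponent} $\kappa$ of a regulariser. For $\rho<\kappa$, no algorithm makes accurate recommendations from $e^{\rho H}$ simulations, even without noise (Theorem~\ref{thm:lower}).
\item We give an algorithm with regret $\sqrt{e^{\kappa H+o(H)}/T}$ at every budget $T$ (Theorem~\ref{thm:upper}). This replaces the base $K^3$ by the optimal base $e^\kappa<K$. The main tools are a procedure that prunes a tree without reading it, and a global convergence bound for regularised policy iteration.
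\item We use the exponent to compare sampling policies and regularisers (Proposition~\ref{prop:examples}). For example, with entropy at $\omega=\log K$, the optimal budget is $K^{H/2+o(H)}$, while uniform sampling needs $K^{H-o(H)}$ simulations with any estimator.
\end{itemize}

\section{Background and related work}

\subsection{Regularised search trees}

Let $\A$ be a set of $K\ge2$ actions, $\Delta_\A$ its simplex with vertices $\mathbf e_a$, $u$ the uniform distribution, and $h$ the Shannon entropy. Logarithms are natural unless marked.
Nodes are words $s$ over $\A$ of length $|s|\le H$. The root $s_0$ is the empty word, and action $a$ leads from $s$ to $sa$.
Each edge has an unknown mean reward $r(s,a)\in[0,1]$, and there is no discounting.
A \emph{simulation} follows an adaptively chosen path from the root to a leaf. It reveals the rewards on that path with independent, centred, $\sigma$-sub-Gaussian noise.

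Given a regulariser $\Omega:\Delta_\A\to\mathbb R$ and an inverse temperature $\omega>0$, define
\[
c=\frac{\Omega-\min\Omega}{\omega},\qquad c_{\max}=\max c,\qquad F(q)=\max_{p\in\Delta_\A}\ \inner{p,q}-c(p).
\]
Subtracting $\min\Omega$ only shifts values by known constants. The targets solve the optimality equations \citep{geist}, with $V^\star=0$ at the leaves:
\[
Q^\star(s,a)=r(s,a)+V^\star(sa),\qquad V^\star(s)=F(Q^\star(s,\cdot)),\qquad \pi^\star(s)=\nabla F(Q^\star(s,\cdot)).
\]
Thus $0\le V^\star(s)\le H-|s|$. We write $V^\pi(s)$ for the expected sum of rewards minus penalties $c(\pi(\cdot))$ collected by a policy $\pi$ from $s$.

\begin{assumption}\label{ass}
With respect to $\norm{\cdot}_1$, the function $c$ is $\beta$-strongly convex and $\alpha$-H\"older continuous, for some $\beta>0$ and $\alpha\in(0,1/2]$.
\end{assumption}

We make this assumption throughout. It covers negative entropy, relative entropy to a fixed policy of full support, and quadratic Tsallis entropy. It requires neither symmetry nor differentiability.
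Asymptotic notation refers to $H\to\infty$ with $K$, $c$, and $\sigma$ fixed, and is uniform in $r$.

\subsection{Prior work in regularised planning}

\citet{xiao} introduced entropy-regularised MCTS, and \citet{dam21} extended it to strongly convex regularisers. Both study convergence in $T$ on a fixed tree.
\citet{vucetic} make the dependence on depth explicit. Their $K^{3H}$ can be lowered to $K^H\mathrm{poly}(H)$ by estimating every reward. We know of no earlier worst-case guarantee for general regularisers with a base below $K$.
For stochastic dynamics, \citet{grill} and \citet{dam26} optimise the dependence on accuracy at a fixed discount.
\citet{liu} gives minimax rates for KL-regularised tabular problems. These are linear in the number of state-action pairs, which here has order $K^H$.

For entropy, the root value is a log-partition function, so the problem is related to approximate counting.
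Random probing goes back to \citet{knuth}, and lower bounds for estimating the size of a tree to \citet{stockmeyer}.
\citet{abm} and \citet{ho} find algorithmic thresholds for trees with random rewards, and also group levels into blocks.
A general regulariser has no such representation as a sum over leaves.

Our proofs borrow several tools.
The pruning procedure combines bottom-up pigeonholing of trees \citep{bourgain} with an energy-increment argument of the kind used for weak regularity and multicalibration \citep{fk,hkrr}.
The last stage of the algorithm combines the tangent-plane rollouts of \citet{grill} with randomised multilevel Monte Carlo \citep{rg,bg,sw}.

\section{Recommender regret of search trees in regularised RL}

\subsection{Notions of recommender regret and the depth exponent}

After at most $T$ simulations, an algorithm recommends $\hat V$, $\hat Q$, and $\hat\pi$ at the root. Following \citet{vucetic}, its simple recommender regrets are
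\begin{align*}
\SRR^V_T&=|\hat V-V^\star(s_0)|, & \SRR^Q_T&=\norm{\hat Q-Q^\star(s_0,\cdot)}_\infty,\\
\SRR^\pi_T&=\norm{\hat\pi-\pi^\star(s_0)}_1, & \SRR^B_T&=B_\Omega(\hat\pi,\pi^\star(s_0)).
\end{align*}
Here $B_\Omega$ is the Bregman divergence, defined with the directional derivative where $\Omega$ is not differentiable. Other norms change the regrets by constant factors.

Call a pair $(P,\bar P)$ of random elements of $\Delta_\A$ an \emph{ensemble} if it takes finitely many values and $\E[P\mid\bar P]=\bar P$. The \textbf{depth exponent} is
\begin{equation}\label{eq:kappa}
\kappa=\sup_{\text{ensembles}}\ \frac{\E h(\bar P)-\E h(P)}{\E c(P)+\bigl(1-\E c(\bar P)\bigr)_+}.
\end{equation}
The denominator is at least $1$ by Jensen's inequality. The numerator is a conditional mutual information, so $\kappa$ resembles a channel capacity per unit cost \citep{verdu}.

To read \eqref{eq:kappa}, think of $\bar P$ as a policy that the rewards reveal, and of $P$ as a more specific policy hidden inside it.
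For $t$ steps, paths typical of $\bar P$ earn reward $1$. Afterwards, only paths that were also typical of $P$ keep earning.
The hidden policy is worth about $H-t\,\E c(P)$, while ignoring it is worth about $t(1-\E c(\bar P))_+$.
It therefore matters when $t$ is less than $H$ divided by the denominator. Finding it takes about $\exp(t\cdot\text{numerator})$ simulations.

By \emph{uniform sampling} we mean any algorithm whose simulations take independent uniform actions, whatever estimator it applies. For such algorithms we use
\[
\ku=\sup_{P}\ \frac{\log K-\E h(P)}{\max\{1,\E c(P)\}},
\]
where $P$ again takes finitely many values.

\subsection{Lower bounds on the recommender regret}

\begin{theorem}[Recommendation fails below the exponent]\label{thm:lower}
Let $0\le\rho<\kappa$. There is $\eta_0>0$ such that, for large $H$ and even when $\sigma=0$, every algorithm with $T\le e^{\rho H}$ satisfies
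\begin{align*}
\sup_r\E[\SRR^V_T]&\ge\eta_0H, & \sup_r\E[\SRR^Q_T]&\ge\eta_0H,\\
\sup_r\E[\SRR^\pi_T]&\ge1-o(1), & \sup_r\E[\SRR^B_T]&\ge\omega\beta/2-o(1).
\end{align*}
For uniform sampling, the same holds for every $0\le\rho<\ku$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, makes the hidden-policy construction precise.

\subsection{Algorithms for the recommender regret}

The instances behind Theorem~\ref{thm:lower} hide one policy at one depth. An arbitrary tree can hide structure at many depths, each part visible only after others have been found. Our main result shows that this never raises the exponent.

\begin{theorem}[The exponent is achievable]\label{thm:upper}
There are an algorithm and a number $\Gamma=\exp\bigl(\kappa H+O(H^{1-\alpha^2/200})\bigr)$ such that, for every reward function and every $T\ge1$,
\[
\E[\SRR^f_T]\le\sqrt{\Gamma/T}\quad\text{for }f\in\{V,Q,\pi\},\qquad\qquad \E[\SRR^B_T]\le\Gamma/T.
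\]
\end{theorem}

Section~\ref{sec:alg} describes the algorithm, and Appendices~\ref{app:support} to~\ref{app:upper} contain the proof. The two theorems immediately give the following.

\begin{corollary}[Minimax sample complexity]
Fix $0<\epsilon<\min\{1,\omega\beta/2\}$. For each of the four regrets, the least budget at which the worst-case expected regret can be made at most $\epsilon$ is $\exp(\kappa H+o(H))$.
\end{corollary}

\paragraph{Limitations of the analysis}
The $o(H)$ term is large, so our algorithm identifies the optimal exponent but is not practical.
We treat deterministic, undiscounted trees with the same regulariser at every node. This excludes soft mellowmax, whose regulariser depends on the Q-values.
The results show that $\kappa$ is the least exponent for which a bound of the form $\sqrt{e^{\kappa H+o(H)}/T}$ holds for all $T$. They do not claim that this bound is tight at every $T$ above the threshold.

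\section{Monte Carlo planning at the optimal exponent}\label{sec:alg}

The algorithm has three stages. The first estimates values to within $o(H)$ and accounts for the whole factor $e^{\kappa H}$. The second lowers the error to $1/\mathrm{poly}(H)$, and the third removes the bias. We describe the first two as if mean rewards could be read exactly; repeating each read $\mathrm{poly}(H)$ times deals with noise.

\subsection{Pruning a tree without reading it}\label{sec:prune}

Let $\theta=\alpha^2/40$ and $\err=H^{1-\theta}$.

\begin{proposition}[Coarse values]\label{prop:coarse}
There is an algorithm that reads at most $\exp(\kappa H+O(\err))$ mean rewards and, with probability $1-O(e^{-H^{3/2}})$, returns $V^\star(s_0)$ to within $O(\err)$.
\end{proposition}

We construct a family of only $e^{O(\err)}$ \emph{programs}, each of which describes a subtree through local tests. On every instance, a random walk down one of these subtrees is both nearly optimal and cheap to simulate. No policy is worth more than $V^\star(s_0)$, so the algorithm can evaluate all the cheap programs and report the best value.

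Appending levels with zero reward does not change any value, since $F(0)=0$. After appending $O(\sqrt H)$ of them, we may assume $H=m^2$. We cut paths into $m$ blocks of $m$ actions. A node has \emph{level} $j$ if it has length $jm$, so block $j$ joins level $j-1$ to level $j$. Set
\[
\delta=H^{-\alpha/10},\qquad \Lambda=\delta^{-1/4},\qquad \bar n=\lceil2(\log_2K+3)/\delta\rceil .
\]
The exponent enters through the convex envelope of $h+\kappa c$,
\[
\Phi(q)=\inf\bigl\{\E[h(P)+\kappa c(P)]:\ P\text{ takes finitely many values},\ \E P=q\bigr\}.
\]
For $f\in\{c,\Phi\}$ and $q\in\Delta_\A$, Lemma~\ref{lem:tangent} provides an affine function $g^f_q$, of size $O(\Lambda)$ on the simplex, such that
\begin{equation}\label{eq:tangent}
0\le f(p)-g^f_q(p)\le O(\Lambda^{-\alpha})+2\Lambda\norm{p-q}_1\qquad\text{for all }p\in\Delta_\A.
\end{equation}

\paragraph{Labels}
Let $s$ be a node of level less than $m$, and let $y\in S\subseteq\A^m$. Let $q_i$ be the law of the $i$-th action of a uniform element of $S$, given that its earlier actions are $y_{<i}$. The \emph{label} of $y$ in $(s,S)$ is the triple
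\[
\Bigl(\Bigl\lfloor\sum_{i\le m}r(sy_{<i},y_i)\Bigr\rfloor,\ \Bigl\lfloor\sum_{i\le m}g^c_{q_i}(\mathbf e_{y_i})\Bigr\rfloor,\ \Bigl\lfloor\sum_{i\le m}g^\Phi_{q_i}(\mathbf e_{y_i})\Bigr\rfloor\Bigr).
\]
Labels lie in a known set of size $\mathrm{poly}(H)$.

\paragraph{Programs}
A program has $n\le\bar n$ rounds and horizons $0=m_0<m_1\le\dots\le m_n\le m$. For each round $k$ and block $j\le m_k$, it specifies a label $\ell_{k,j}$ and an integer $0\le d_{k,j}\le m\log_2K$. We set $d_{k,j}=0$ for $j>m_k$. There are $\exp(O(\bar nm\log H))=e^{O(\err)}$ programs.

A program defines trees $\T_0\supseteq\T_1\supseteq\dots\supseteq\T_n$. The tree $\T_0$ is complete, with child sets $\Ch_0(s)=\A^m$. In round $k$, each node of $\T_{k-1}$ of level at least $m_k$ \emph{passes} and keeps all its children. Then, for $j=m_k,\dots,1$ and each node $s$ of $\T_{k-1}$ of level $j-1$:
\begin{enumerate}[nosep]
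\item $\Ch_k(s)$ is the set of $y\in\Ch_{k-1}(s)$ such that $y$ has label $\ell_{k,j}$ in $(s,\Ch_{k-1}(s))$ and $sy$ passes.
\item We draw $H^22^{d_{k,j}}$ independent uniform elements of $\Ch_{k-1}(s)$. The node $s$ passes if between $H^2/4$ and $2H^2$ of the draws lie in $\Ch_k(s)$.
\end{enumerate}
The random numbers for each pair $(k,s)$ are drawn once, independently, and shared by all programs.
If the root does not pass, $\T_k$ and all later trees are empty. Otherwise $\T_k$ consists of the nodes reached from the root through the sets $\Ch_k$. All these nodes pass, so each non-leaf among them has a child. We let $\nu_k$ be the law of the leaf reached by choosing a uniform element of $\Ch_k(s)$ at each level.

These trees are never built, and a test is run only when its result is needed. Step 2 makes this cheap: deciding whether a node passes requires testing only $H^22^{d_{k,j}}$ of its children. The cost turns out to be governed by the \emph{load}
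\[
D=\max_{k\le n}\ \sum_{k'\ge k}\ \sum_{j\le m_k}d_{k',j},
\]
the largest number of bits that remain to be pruned from the blocks within the current horizon.

\paragraph{The algorithm}
For a large constant $C$, consider every program with $D\log2\le\kappa H+C\err$. If its tree $\T_n$ is nonempty, estimate the regularised return of $\nu_n$ from $H^4$ sampled paths. Output the largest estimate, or $0$ if there is none.

Appendix~\ref{app:coarse} shows that a nearly optimal program of such load exists. It advances its horizon only after a round that prunes few bits. At that point the current tree plays the role of $\bar P$ and the final tree plays the role of $P$, so \eqref{eq:kappa} bounds the number of bits still to be pruned.

\subsection{From coarse values to recommendations}

An error of $o(H)$ says nothing about the policy at the root, so we refine the estimate by policy iteration. Each iteration is evaluated by rollouts of the previous one, which multiplies the cost by $\mathrm{poly}(H)$. We can therefore afford $o(H/\log H)$ iterations, whereas the usual analysis needs $H$. Local quadratic convergence is known for entropy \citep{cen}. The next bound is global, and applies from the accuracy that we have.

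\begin{lemma}[Regularised policy iteration]\label{lem:pi}
Let $\pi_{k+1}(s)=\nabla F(r(s,\cdot)+W_k(s\,\cdot))$, where $\norm{W_k-V^{\pi_k}}_\infty\le\xi$ for all $k$. If $\norm{V^\star-V^{\pi_0}}_\infty\le b$, then for all $n\ge1$,
\[
\norm{V^\star-V^{\pi_n}}_\infty\le\frac{Hb^2}{8\beta n^2}+4H^2\xi .
\]
\end{lemma}

An error $b$ is thus halved in $O(\sqrt{Hb}+1)$ iterations. This yields the following (proofs in Appendix~\ref{app:boost}).

\begin{proposition}[Fine values]\label{prop:fine}
For large $H$ and any non-leaf node $s$, $\exp(\kappa H+O(H^{1-\theta/5}))$ simulations suffice to compute $\hat Q\in[0,H]^\A$ such that $\norm{\hat Q-Q^\star(s,\cdot)}_\infty\le H^{-7}$ with probability at least $1-e^{-H}$.
\end{proposition}

The third stage (Appendix~\ref{app:upper}) uses $O(H)$ calls to Proposition~\ref{prop:fine}, in expectation, to produce an unbiased estimate of $Q^\star(s_0,\cdot)$ with variance $O(H^3)$. Averaging then gives Theorem~\ref{thm:upper}.

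\section{Comparing regularisers and sampling policies}

\begin{proposition}[Values of the exponent]\label{prop:examples}\leavevmode
\begin{enumerate}[nosep]
\item We have $\log K/(1+c_{\max})\le\kappa<\log K$. Negative entropy attains the lower bound.
\item If $c(u)<1$, and in particular if $\Omega$ is symmetric in the actions, then $\kappa<\ku$. For negative entropy, $\ku=\min\{\omega,\log K\}$.
\item The exponents of the usual regularisers are as in Table~\ref{tab}.
\end{enumerate}
\end{proposition}

\begin{table}[ht]
\centering
\caption{Depth exponents for various regularisers.}\label{tab}
\smallskip
\begin{tabular}{lll}\toprule
\textbf{Name} & \textbf{Regulariser} $\Omega(p)$ & \textbf{Exponent} $\kappa$\\\midrule
Negative entropy & $-h(p)$ & $\dfrac{\omega\log K}{\omega+\log K}$\\\midrule
Relative entropy & $\KL(p\,\|\,\pi_{\mathrm{ref}})$ & $\displaystyle\max_{q\in\Delta_\A}\frac{\omega\,h(q)}{h(q)+\max\{\omega,\KL(q\,\|\,\pi_{\mathrm{ref}})\}}$\\\midrule
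Tsallis entropy & $\frac12\sum_ap_a^2$ & at least $\log K-\log\lceil\log K\rceil-\dfrac1{2\omega}$\\\bottomrule
\end{tabular}
\end{table}

The proof is in Appendix~\ref{app:deferred}. Regularisation lowers the optimal value by at most $c_{\max}$ per step. Part 1 therefore solves a design problem: for a given $c_{\max}$, entropy has the smallest exponent of all regularisers. Tsallis entropy is near the other extreme. At fixed $\omega$ and large $K$, its exponent is $(1-o(1))\log K$, while that of entropy stays below $\omega$.

Part 2 shows that, although uniform sampling minimises the upper bound of \citet{vucetic}, it needs exponentially more simulations than adaptive sampling. The loss lies in the allocation, and no change of estimator repairs it.

\section{Conclusion}

The cost of recommending a regularised policy, value, or Q-value grows like $e^{\kappa H}$, where $\kappa$ is determined by the regulariser through \eqref{eq:kappa}. Regularisation always removes the need to see the whole tree, and entropy gives the largest saving for its range. It remains open whether a practical MCTS rule attains $\kappa$ for general regularisers, and what the exponent becomes under stochastic transitions.

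\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system. It has not been independently refereed.

\appendix

\section{Proof of the lower bounds}\label{app:lower}

We use the following notation in all appendices. A policy induces a law $\mu$ on paths $x\in\A^H$, and every law arises in this way. Write $\mu_i=\mu(\cdot\mid x_{<i})$ for the conditional law of the $i$-th action. For $f:\Delta_\A\to\mathbb R$ and $t\le H$, let
\[
f_t[\mu]=\E_\mu\sum_{i\le t}f(\mu_i),\qquad R_t[\mu]=\E_\mu\sum_{i\le t}r(x_{<i},x_i),\qquad J(\mu)=R_H[\mu]-c_H[\mu].
\]
By backward induction, $V^\star(s_0)=\max_\mu J(\mu)$. After step $t$, a policy can play a minimiser of $c$ and collect nonnegative rewards at no penalty. Hence
\begin{equation}\label{eq:trunc}
J(\mu)-(H-t)\ \le\ R_t[\mu]-c_t[\mu]\ \le\ V^\star(s_0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
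\textbf{Parameters.}
Take an ensemble whose ratio in \eqref{eq:kappa} exceeds $\rho$. Perturb the probabilities of $\bar P$, and of $P$ given $\bar P$, to rational numbers, and recompute the conditional means. By continuity the ratio still exceeds $\rho$. Repeating entries, we obtain an array $(p_{i,z})_{i,z\in[M]}$ in $\Delta_\A$ with row means $\bar p_i$ such that $I/d>\rho$, where
\[
I=\operatorname*{avg}_{i,z}\KL(p_{i,z}\,\|\,\bar p_i),\quad c^+=\operatorname*{avg}_{i,z}c(p_{i,z}),\quad \bar c=\operatorname*{avg}_ic(\bar p_i),\quad d=c^++(1-\bar c)_+\ge1 .
\]
For uniform sampling, we instead take an array with constant rows, $p_{i,z}=\bar p_i$, and set $I=\operatorname*{avg}_i\KL(\bar p_i\,\|\,u)$. Then $d=\max\{1,\bar c\}$, so $I/d>\rho$ can be arranged whenever $\rho<\ku$.

In both cases, fix $\eta\in(0,1/5)$ with $\rho<(I-\eta)(1-5\eta)/d$, and let $t=\lfloor(1-5\eta)H/d\rfloor$. Extend the row index $i$ periodically.

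\textbf{The base instance.}
Since $c$ is convex and continuous, there are affine functions $g_i\le c$, periodic in $i$, with $g_i(\bar p_i)\ge c(\bar p_i)-\eta$. Call a word $s$ of length at most $t$ \emph{typical} if
\[
\sum_{i\le j}g_i(\mathbf e_{s_i})\ge j\bar c-2\eta H\qquad\text{for all }j\le|s|.
\]
Let $r^0(s,a)=1$ if $|s|<t$ and $s$ is typical, and let $r^0(s,a)=0$ otherwise. Write $V^0$ for the root value.

The total reward $\tau$ of a path is the length of its first atypical prefix, capped at $t$. The event $\{\tau\ge i\}$ depends only on $x_{<i}$, and $x_{<\tau}$ is typical. So for any $\mu$,
\[
c_H[\mu]\ge\E_\mu\sum_{i\le\tau}g_i(\mu_i)=\E_\mu\sum_{i\le\tau}g_i(\mathbf e_{x_i})\ge\bar c\,\E_\mu\tau-2\eta H-O(1).
\]
It follows that $V^0\le t(1-\bar c)_++2\eta H+O(1)$.

\textbf{The perturbed instances.}
Let $z_1,\dots,z_t$ be independent and uniform on $[M]$. On $\A^t$, define $\mu^z=\bigotimes_ip_{i,z_i}$ and $\nu=\bigotimes_i\bar p_i=\E_z\mu^z$. Let $\lambda=\nu$ in the general case, and let $\lambda$ be uniform in the case of uniform sampling. Put
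\[
S_z=\{x\in\A^t:\ \mu^z(x)>e^{(I-\eta)t}\lambda(x)\}.
\]
The instance $r^z$ equals $r^0$, except that every edge below a node of $S_z$ has reward $1$. Write $V^z$ for its root value.

Draw $z$ and then $x\sim\mu^z$. The quantity $\log(\mu^z(x)/\lambda(x))$ is a sum of independent bounded terms with total mean $It+O(1)$, so $\PP(x\in S_z)\to1$. The marginal law of $x$ is $\nu$, under which $\sum_{i\le j}g_i(\mathbf e_{x_i})$ has mean at least $j\bar c-\eta H-O(1)$. By Hoeffding's inequality and a union bound over $j$, $\PP(x\text{ is typical})\to1$. When both events occur, every continuation of $x$ has total reward $H$. Finally, $\sum_{i\le t}c(p_{i,z_i})=tc^++o(H)$ in probability. Following $\mu^z$ and then a minimiser of $c$ thus shows that, with probability $1-o(1)$ over $z$,
\begin{equation}\label{eq:gap}
V^z-V^0\ge H-td-2\eta H-o(H)\ge2\eta H .
\end{equation}

\textbf{Separating the targets.}
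Add a new root with zero rewards, so that the depth is $H+1$. Its first action leads to $r^0$ or to $r^z$. Its other actions lead to trees with constant reward $(V^0+\eta H)/H$, which is at most $1$ by \eqref{eq:gap}. These trees have value $V^0+\eta H$. The first action is then worse than all others by $\eta H$ under $r^0$, and better by at least $\eta H$ under $r^z$ when \eqref{eq:gap} holds. For every $q$,
\[
\max_aq_a-c_{\max}\le F(q)\le\inner{\nabla F(q),q}\le\max_aq_a .
\]
So the root values and root Q-values of the two instances differ by at least $\eta H-c_{\max}$, and their root policies differ by $2-O(1/H)$ in $\norm{\cdot}_1$.

\textbf{Indistinguishability.}
Run the algorithm on the base instance, independently of $z$. For each fixed $x$, Markov's inequality gives $\PP_z(x\in S_z)\le e^{-(I-\eta)t}$ in the general case. For uniform sampling, $\lambda(S_z)\le e^{-(I-\eta)t}$. In both cases, some simulation visits $S_z$ with probability at most $e^{\rho(H+1)-(I-\eta)t}=o(1)$. If none does, the run on the perturbed instance with the same random numbers makes the same recommendation.

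By the triangle inequality, the sum of the two expected regrets, averaged over $z$, is at least $1-o(1)$ times the separation above. This proves the three norm bounds with $\eta_0=\eta/3$. The Bregman bound follows from $B_\Omega(p,p')\ge\frac{\omega\beta}2\norm{p-p'}_1^2$ and Jensen's inequality.
\end{proof}

\section{Supporting theoretical results}\label{app:support}

We first record standard consequences of strong convexity. Let $\pi=\nabla F(q)$ and $\pi'=\nabla F(q')$. Since $\pi$ maximises a $\beta$-strongly concave function,
\begin{equation}\label{eq:sc}
F(q)-\inner{p,q}+c(p)\ge\tfrac\beta2\norm{p-\pi}_1^2\qquad\text{for all }p\in\Delta_\A.
\end{equation}
Applying this at $q$ and at $q'$ gives
\begin{equation}\label{eq:smooth}
\tfrac\beta2\norm{\pi'-\pi}_1^2\le F(q)-\inner{\pi',q}+c(\pi')\le\inner{\pi-\pi',q-q'}-\tfrac\beta2\norm{\pi-\pi'}_1^2\le\tfrac1{2\beta}\norm{q-q'}_\infty^2 .
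\end{equation}
By optimality of $\pi$, the derivative of $c$ at $\pi$ in the direction $\pi'-\pi$ is at least $\inner{q,\pi'-\pi}$. So $B_\Omega(\pi',\pi)/\omega$ is at most the second expression in \eqref{eq:smooth}. Therefore
\begin{equation}\label{eq:qbounds}
|F(q)-F(q')|\le\norm{q-q'}_\infty,\qquad \norm{\pi-\pi'}_1\le\frac{\norm{q-q'}_\infty}\beta,\qquad B_\Omega(\pi',\pi)\le\frac{\omega\norm{q-q'}_\infty^2}{2\beta}.
\end{equation}
Next, for laws $\mu,\nu$ on $\A^H$ and $0<b\le1$, Pinsker's inequality, the chain rule, and Jensen's inequality give
\begin{equation}\label{eq:pinsker}
\E_\mu\sum_{i\le H}\norm{\mu_i-\nu_i}_1^b\le H\Bigl(\frac{2\,\KL(\mu\,\|\,\nu)}H\Bigr)^{b/2}.
\end{equation}

For a set $S$ of leaves, let $V(S)$ be the supremum of $J(\mu)$ over laws supported on $S$, with $V(\emptyset)=-\infty$. For a tree $\T$, $V(\T)$ refers to its leaves.

\begin{lemma}[Splitting loses little value]\label{lem:split}
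If $S\subseteq S_1\cup\dots\cup S_M$, then
\[
\max_kV(S_k)\ge V(S)-O\bigl(H(\log M/H)^{\alpha/2}\bigr).
\]
\end{lemma}
\begin{proof}
We may shrink the $S_k$ to be disjoint. Let $\mu$ be supported on $S$, let $w_k=\mu(S_k)$, and let $\mu^k=\mu(\cdot\mid S_k)$ when $w_k>0$. Then $\KL(\mu^k\|\mu)=\log(1/w_k)$. By H\"older continuity and \eqref{eq:pinsker},
\[
c_H[\mu^k]\le\E_{\mu^k}\sum_ic(\mu_i)+O\bigl(H(\log(1/w_k)/H)^{\alpha/2}\bigr).
\]
Average with weights $w_k$. The first term averages to $c_H[\mu]$. The second averages to $O(H(\log M/H)^{\alpha/2})$, by Jensen's inequality and $\sum_kw_k\log(1/w_k)\le\log M$. Since $R_H$ is linear in the law, $\sum_kw_kJ(\mu^k)$ is at least $J(\mu)$ minus this error.
\end{proof}

\begin{lemma}[Approximate tangents]\label{lem:tangent}
The function $\Phi$ is convex and $\alpha$-H\"older, and $\Phi\le h+\kappa c$. For $f\in\{c,\Phi\}$, $q\in\Delta_\A$, and $\Lambda\ge1$, there is an affine function $g^f_q$, of size $O(\Lambda)$ on $\Delta_\A$, that satisfies \eqref{eq:tangent}.
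\end{lemma}
\begin{proof}
Convexity follows by mixing decompositions, and the upper bound by taking $P=q$.
Given $q$ and $q'$, a maximal coupling yields a stochastic matrix $M$ with $qM=q'$ and $2\sum_aq_a(1-M_{aa})=\norm{q-q'}_1$. If $\E P=q$, then $\E[PM]=q'$ and
\[
\E\norm{PM-P}_1\le2\,\E\sum_aP_a(1-M_{aa})=\norm{q-q'}_1 .
\]
The function $h+\kappa c$ is $\alpha$-H\"older. Jensen's inequality then gives $\Phi(q')\le\Phi(q)+O(\norm{q-q'}_1^\alpha)$.

Now let $\tilde f(q)=\min_{p\in\Delta_\A}\{f(p)+\Lambda\norm{p-q}_1\}$ for $q\in\mathbb R^\A$. This function is convex and $\Lambda$-Lipschitz. For $q\in\Delta_\A$, the minimiser is within $O(1/\Lambda)$ of $q$ because $f$ is bounded. Hence $f-O(\Lambda^{-\alpha})\le\tilde f\le f$ on $\Delta_\A$. Let $g^f_q$ be an affine function supporting $\tilde f$ at $q$. It is $\Lambda$-Lipschitz, so $0\le\tilde f(p)-g^f_q(p)\le2\Lambda\norm{p-q}_1$.
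\end{proof}

\section{Proof of Proposition~\ref{prop:coarse}}\label{app:coarse}

We use the notation of Section~\ref{sec:prune} and take $H$ large. Note that $\err=H\delta^{\alpha/4}$, and that $\delta H$ and $\bar nm\log H$ are both $O(\err)$.

\subsection{The cost of a program}

\begin{lemma}\label{lem:cost}
Consider a program of load $D$, a round $k$, and a non-leaf node $s$ of $\T_{k-1}$. For any values of the random numbers, the sets $\Ch_1(s),\dots,\Ch_k(s)$ can be listed by reading at most $2^De^{O(\err)}$ rewards.
\end{lemma}
\begin{proof}
Let $L_{k,j}$ be the largest cost of this task over nodes of $\T_{k-1}$ of level $j-1$. Let $X_{k,j}$ be the largest cost of deciding whether such a node passes round $k$. Both vanish when $j>m_k$. Once $\Ch_{k-1}(s)$ is listed, all its labels can be computed from $mK^m$ rewards. So for $j\le m_k$,
\begin{align*}
X_{k,j}&\le L_{k-1,j}+mK^m+H^22^{d_{k,j}}X_{k,j+1},\\
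L_{k,j}&\le L_{k-1,j}+mK^m+K^mX_{k,j+1}.
\end{align*}
Unroll the first inequality in $j$ and substitute it into the second. With $Z=e^{O(m\log H)}$,
\[
1+L_{k,j}\le Z\max_{j\le i\le m_k}2^{\sum_{j<l<i}d_{k,l}}\,(1+L_{k-1,i}).
\]
Iterate this inequality, choosing a maximising index each time. This produces $j=i_k\le i_{k-1}\le\cdots$ with $i_{k'-1}\le m_{k'}$. Stop at the first $k_0$ with $i_{k_0-1}>m_{k_0-1}$, where the remaining cost is zero. Such a $k_0\ge1$ exists because $m_0=0$. Each term $d_{k',l}$ collected on the way has $k'\ge k_0$ and $l<i_{k_0-1}\le m_{k_0}$, and none is collected twice. Their sum is thus at most $D$, and $1+L_{k,j}\le Z^{\bar n}2^D$.
\end{proof}

These lists determine whether $s$ passes. They also give the conditional laws of $\nu_k$ within the block below $s$. So at cost $2^De^{O(\err)}$ we can check, round by round, whether $\T_n$ is nonempty. At the same cost we can sample a path from $\nu_n$ and compute its rewards and penalties.

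\subsection{The tests are accurate}

Fix a program, a round $k$, and a node $s$ of level $j-1<m_k$. Condition on the random numbers of earlier rounds, and of deeper nodes in round $k$. This determines whether $s\in\T_{k-1}$ and, if so, the ratio
\[
\varphi=2^{d_{k,j}}\,|\Ch_k(s)|/|\Ch_{k-1}(s)|.
\]
The count in the test at $s$ is binomial with mean $H^2\varphi$. By Chernoff's bound, except with probability $2e^{-H^2/24}$,
\begin{equation}\label{eq:good}
s\text{ passes if }\varphi\in[1/2,1],\qquad\text{and}\qquad s\text{ does not pass if }\varphi\notin[1/8,4].
\end{equation}
There are $e^{O(H)}$ choices of program, round, and node. We assume from now on that \eqref{eq:good} holds for all of them. Then every node $s$ of $\T_k$ of level $j-1<m$ satisfies
\begin{equation}\label{eq:regular}
\Bigl|\log_2\frac{|\Ch_{k-1}(s)|}{|\Ch_k(s)|}-d_{k,j}\Bigr|\le3,\qquad\text{hence}\qquad\Bigl|\log_2\frac{K^m}{|\Ch_k(s)|}-\sum_{k'\le k}d_{k',j}\Bigr|\le3k .
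\end{equation}
In particular, if $\T_k$ is nonempty, then for every block $j$,
\begin{equation}\label{eq:bits}
\sum_{k'\le k}d_{k',j}\le m\log_2K+3k .
\end{equation}

\subsection{Choosing a program}

We now select a program using full knowledge of the rewards and the random numbers. This is legitimate because the algorithm tries every program of small load.

Suppose that $\T_{k-1}$ is nonempty and $m_k$ is given. We claim that each leaf $x$ of $\T_{k-1}$ belongs to $\T_k$ for some choice of $(\ell_{k,j},d_{k,j})_{j\le m_k}$. Let $\ell_{k,j}$ be the label of the $j$-th block of $x$. Choose the $d_{k,j}$ in the order $j=m_k,\dots,1$. If $s$ is the ancestor of $x$ of level $j-1$, then $\Ch_k(s)$ is determined by the choices already made, and by induction it contains the next block of $x$. Taking $d_{k,j}=\lfloor\log_2(|\Ch_{k-1}(s)|/|\Ch_k(s)|)\rfloor$ makes $s$ pass, by \eqref{eq:good}. This proves the claim.

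There are $e^{O(m\log H)}$ possible choices. By Lemma~\ref{lem:split}, one of them satisfies
\begin{equation}\label{eq:keep}
V(\T_k)\ge V(\T_{k-1})-O\bigl(H(\log H/\sqrt H)^{\alpha/2}\bigr)\ge V(\T_{k-1})-O(\delta^2H),
\end{equation}
and we use it for round $k$. In particular, $\T_k$ is nonempty.

Call round $k$ \emph{stable} if $\sum_jd_{k,j}\le\delta H$. Start with $m_1=\lceil\delta m\rceil$. After an unstable round, keep $m_{k+1}=m_k$. After a stable round, stop if $m_k=m$, and otherwise set $m_{k+1}=\min\{m,m_k+\lceil\delta m\rceil\}$.

There are at most $2/\delta$ stable rounds. By \eqref{eq:bits}, the number of unstable rounds among the first $k$ is at most $(H\log_2K+3km)/(\delta H)\le(\log_2K)/\delta+k/2$. So $k\le2(\log_2K+2)/\delta$, and the construction stops after $n<\bar n$ rounds. Summing \eqref{eq:keep} gives
\begin{equation}\label{eq:keepall}
V(\T_n)\ge V^\star(s_0)-O(\err).
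\end{equation}

\subsection{The chosen program is nearly optimal}

\begin{lemma}[Stable rounds]\label{lem:stable}
Let round $k$ be stable, let $t=m\,m_k$, and let $\mu$ be any law supported on the leaves of $\T_k$. Then
\[
|R_t[\nu_k]-R_t[\mu]|\le m,\qquad\text{and}\qquad f_t[\nu_k]\le f_t[\mu]+O(\err)\quad\text{for }f\in\{c,\Phi\}.
\]
\end{lemma}
\begin{proof}
All leaves of $\T_k$ have the same round-$k$ labels in their first $m_k$ blocks. This gives the first claim. It also shows that
\[
G(x)=\sum_{i\le t}g^f_{q_i}(\mathbf e_{x_i}),\qquad q_i=\nu_{k-1}(\cdot\mid x_{<i}),
\]
varies by at most $m$ over these leaves. Since $g^f_{q_i}$ is affine, lies below $f$, and depends only on $x_{<i}$,
\[
\E_\mu G=\E_\mu\sum_{i\le t}g^f_{q_i}(\mu_i)\le f_t[\mu].
\]
By \eqref{eq:regular} and stability, $\KL(\nu_k\|\nu_{k-1})\le\delta H+3m=O(\delta H)$. The same identity for $\nu_k$, together with \eqref{eq:tangent} and \eqref{eq:pinsker}, gives
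\[
f_t[\nu_k]-\E_{\nu_k}G\le O(H\Lambda^{-\alpha})+O(\Lambda H\sqrt\delta)=O(\err).
\]
Hence $f_t[\nu_k]\le\E_\mu G+m+O(\err)\le f_t[\mu]+O(\err)$.
\end{proof}

The last round is stable and has $t=H$. Lemma~\ref{lem:stable} with $f=c$, and \eqref{eq:keepall}, give
\begin{equation}\label{eq:opt}
J(\nu_n)\ge V(\T_n)-O(\err)\ge V^\star(s_0)-O(\err).
\end{equation}

\subsection{The chosen program has small load}

\begin{lemma}\label{lem:load}
The chosen program satisfies $D\log2\le\kappa H+O(\err)$.
\end{lemma}
\begin{proof}
First let $k$ be a stable round. Put $t=m\,m_k$, $\nu=\nu_k$, and $\mu=\nu_n$. Then $\mu$ is supported on the leaves of $\T_k$.

Draw $x\sim\nu$ and an independent uniform $i\in[t]$, and let $\bar P=\nu(\cdot\mid x_{<i})$. Given $\bar P$, draw $P$ with mean $\bar P$ so as to attain $\Phi(\bar P)$ up to an arbitrarily small error. This is an ensemble, so \eqref{eq:kappa} gives $\E h(\bar P)\le\E\Phi(\bar P)+\kappa(1-\E c(\bar P))_+$. Multiply by $t$, apply Lemma~\ref{lem:stable} with $f=\Phi$, and use $\Phi\le h+\kappa c$:
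\begin{equation}\label{eq:info}
h_t[\nu]\le\Phi_t[\nu]+\kappa(t-c_t[\nu])_+\le h_t[\mu]+\kappa\Bigl(c_t[\mu]+(t-c_t[\nu])_+\Bigr)+O(\err).
\end{equation}

We bound the bracket using the near-optimality of $\mu$. Let $R=R_t[\nu]\le t$. By \eqref{eq:trunc} and $V^\star\ge0$, we have $V^\star(s_0)\ge(R-c_t[\nu])_+$. By \eqref{eq:trunc}, \eqref{eq:opt}, and Lemma~\ref{lem:stable}, we also have $R-c_t[\mu]\ge V^\star(s_0)-(H-t)-O(\err)$. Together these give
\[
c_t[\mu]\le H-t+\min\{R,c_t[\nu]\}+O(\err)\le H-(t-c_t[\nu])_++O(\err).
\]
So \eqref{eq:info} becomes $h_t[\nu]-h_t[\mu]\le\kappa H+O(\err)$.

By the chain rule, $h_t[\nu_k]$ is the expected sum of $\log|\Ch_k(s)|$ over the first $m_k$ blocks, and likewise for $\nu_n$ with $\Ch_n$. Using \eqref{eq:regular}, we conclude that for stable $k$,
\begin{equation}\label{eq:stableload}
\log2\sum_{k'>k}\ \sum_{j\le m_k}d_{k',j}\le\kappa H+O(\err).
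\end{equation}

Now let $k$ be any round. Let $k^\circ<k$ be the last stable round before it, or $0$ if there is none. Then $m_k\le m_{k^\circ}+\lceil\delta m\rceil$. In the sum $\sum_{k'\ge k}\sum_{j\le m_k}d_{k',j}$, the blocks $j\le m_{k^\circ}$ are covered by \eqref{eq:stableload} at $k^\circ$. By \eqref{eq:bits}, the other blocks contribute at most $\lceil\delta m\rceil(m\log_2K+3n)=O(\err)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
Take the constant $C$ in the algorithm to be the one implicit in Lemma~\ref{lem:load}. There are $e^{O(\err)}$ programs, so Lemma~\ref{lem:cost} gives the stated cost. The return of a path has size $O(H)$. By Hoeffding's inequality and a union bound, every estimate is within $1$ of the corresponding $J(\nu_n)$, and \eqref{eq:good} holds throughout, except with probability $O(e^{-H^{3/2}})$. In that case no estimate exceeds $V^\star(s_0)+1$. The chosen program is among those tried, and its estimate is at least $V^\star(s_0)-O(\err)$ by \eqref{eq:opt}.
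\end{proof}

\section{Proofs of Lemma~\ref{lem:pi} and Proposition~\ref{prop:fine}}\label{app:boost}

\begin{proof}[Proof of Lemma~\ref{lem:pi}]
Let $e_k=V^\star-V^{\pi_k}\ge0$. Fix a non-leaf node $s$. Inside an inner product, $e_k$ denotes the vector $(e_k(sa))_a$. Write $\pi=\pi_{k+1}(s)$ and $q=r(s,\cdot)+V^{\pi_k}(s\,\cdot)$. By \eqref{eq:sc}, for all $p\in\Delta_\A$,
\[
\inner{\pi,q}-c(\pi)\ge\inner{p,q}-c(p)+\tfrac\beta2\norm{p-\pi}_1^2-2\xi .
\]
The left side equals $V^{\pi_{k+1}}(s)-\inner{\pi,e_k-e_{k+1}}$.

Taking $p=\pi_k(s)$ gives $e_k(s)-e_{k+1}(s)\ge\inner{\pi,e_k-e_{k+1}}-2\xi$. By backward induction, $e_k-e_{k+1}\ge-2H\xi$ at every node.

Now take $p=\pi^\star(s)$, and put $\tau=\frac12\norm{p-\pi}_1$. This gives
\[
e_{k+1}(s)\le\inner{p,e_k}-\inner{\pi,e_k-e_{k+1}}-2\beta\tau^2+2\xi .
\]
By the previous paragraph, replacing $\pi$ by the coordinatewise minimum $\pi\wedge p$ costs at most $2H\xi$. Therefore
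\begin{equation}\label{eq:pirec}
e_{k+1}(s)\le\inner{\pi\wedge p,\,e_{k+1}}+\inner{(p-\pi)_+,\,e_k}-2\beta\tau^2+4H\xi .
\end{equation}
The two weight vectors have total mass $1-\tau$ and $\tau$.

Let $\chi=b^2/(8\beta n^2)+4H\xi$. We claim that for $0\le k\le n$,
\[
e_k(s)\le b\,(1-k/n)+(H-|s|)\chi .
\]
This holds for $k=0$ and at the leaves. If it holds for $k$ and $k+1$ at the children of $s$, then \eqref{eq:pirec} gives
\[
e_{k+1}(s)\le b\Bigl(1-\frac{k+1}n\Bigr)+(H-|s|-1)\chi+\frac{\tau b}n-2\beta\tau^2+4H\xi .
\]
Since $\tau b/n-2\beta\tau^2\le b^2/(8\beta n^2)$, the claim follows by backward induction on $|s|$. The case $k=n$ is the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fine}]
Let $\xi=H^{-11}$. When a reward is first needed, average $H^{24}$ fresh observations of it, clip the result to $[0,1]$, and store it. This amounts to exact access to a random reward function $\tilde r$, independent of the algorithm's other random numbers. Except with probability $O(e^{-H^{3/2}})$, we have $\norm{\tilde r-r}_\infty\le\xi$, and then the optimal Q-values of $\tilde r$ and $r$ differ by at most $H\xi$. We work with $\tilde r$ below.

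We define a sequence of functions on the nodes. Each entry has its own random numbers, drawn once, and is computed only on demand. The \emph{cost} of a function is the largest number of reads needed for one entry.

\textbf{An initial policy.}
Apply Proposition~\ref{prop:coarse} to the subtree of each node, padded with zero rewards to depth $H$. This defines a function $W$ of cost $\exp(\kappa H+O(\err))$. By a union bound over nodes, $\norm{W-V^\star}_\infty=O(\err)$ except with probability $O(e^{-2H})$.

Cut the depths into stretches of length $l=\lceil H^{1-\theta/2}\rceil$. Within each stretch, let $\pi_0$ be the optimal policy for the problem that stops at the end of the stretch with terminal values $W$. Its cost is $O(K^l)$ times that of $W$. From any node, following $\pi_0$ to the end of the stretch and then collecting $V^\star$ loses at most $2\norm{W-V^\star}_\infty$. Summing over stretches gives $\norm{V^\star-V^{\pi_0}}_\infty\le b_0$ for a known $b_0=O(H^{1-\theta/2})$.

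\textbf{Iteration.}
Given $\pi_k$, let $W_k(s)$ be the average regularised return of $H^{26}$ rollouts of $\pi_k$ from $s$, and define $\pi_{k+1}$ as in Lemma~\ref{lem:pi}. By Hoeffding's inequality and a union bound over nodes, $\norm{W_k-V^{\pi_k}}_\infty\le\xi$ except with probability $O(e^{-2H})$. Each iteration multiplies the cost by $\mathrm{poly}(H)$.

Let $n=\lceil\sqrt{Hb_0/(2\beta)}\rceil=O(H^{1-\theta/4})$. By Lemma~\ref{lem:pi}, $n$ iterations turn an error bound $b\le b_0$ into $b/4+4H^2\xi$. After $k=O(n\log H)$ iterations, the error is at most $6H^2\xi$.

We return $\tilde r(s,\cdot)+W_k(s\,\cdot)$, clipped to $[0,H]$. Its error is at most $6H^2\xi+\xi+H\xi\le H^{-7}$, and the total failure probability is at most $e^{-H}$. The number of simulations is at most $\exp(\kappa H+O(H^{1-\theta/4}\log^2H))$, which is within the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

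For bounded $H$ it suffices to sample all edges equally often, so we take $H$ large. Let $v_1=\sigma^2+2(H+c_{\max})^2+2$ and $v=Hv_1=O(H^3)$.

\begin{lemma}[An unbiased estimator]\label{lem:unbiased}
For each node $s$ there is an estimator $U(s)$ with mean $V^\star(s)$ and variance at most $(H-|s|)v_1$. It uses $\exp(\kappa H+O(H^{1-\theta/5}))$ simulations in expectation.
\end{lemma}
\begin{proof}
Let $U=0$ at the leaves, and suppose that $U$ has been constructed at the children of $s$. Write $Q=Q^\star(s,\cdot)$. Let $Y(a)$ be a fresh observation of $r(s,a)$ plus an independent copy of $U(sa)$. It has mean $Q(a)$ and variance at most $v$.

\textbf{Approximations.}
Let $n_j=4^jH^{13}$ for $j\ge0$. Let $\hat Q_0$ be a fresh output of Proposition~\ref{prop:fine}. For $j\ge1$, let $\hat Q_j(a)$ be the median of three averages of $n_j$ copies of $Y(a)$, and let $\bar Q_j(a)$ be one further such average. All copies are independent.

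If $Z$ has second moment at most $w$, then the median $Z'$ of three independent copies satisfies
\[
\PP(|Z'|>x)\le3\,\PP(|Z|>x)^2\le3wx^{-2}\,\PP(|Z|>x).
\]
Integrating against $4x^3$ gives $\E Z'^4\le6w^2$. Hence
\begin{equation}\label{eq:moments}
\E\norm{\hat Q_j-Q}_\infty^4\le6Kv^2/n_j^2,\qquad \E\norm{\bar Q_j-Q}_\infty^2\le Kv/n_j .
\end{equation}
The first bound also holds for $j=0$, where the left side is at most $H^{-28}+H^4e^{-H}$.

\textbf{The estimator.}
Let $p_j=\nabla F(\hat Q_j)$, and let $F_j(q)=\inner{p_j,q}-c(p_j)$ be the tangent plane to $F$ at $\hat Q_j$. Draw $a\sim p_0$. Independently, draw $N$ with $\PP(N=j)=n_j^{-3/2}$ for $j\ge1$, and $N=0$ otherwise. With a fresh copy of $Y(a)$, set
\[
U(s)=Y(a)-c(p_0)+X,\qquad X=\mathbb I(N\ge1)\;n_N^{3/2}\,(F_N-F_{N-1})(\bar Q_N).
\]
Only the variables that appear in this formula are generated.

\textbf{Mean and variance.}
We have
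\[
(F_j-F_{j-1})(\bar Q_j)=(F_j-F_{j-1})(Q)+\inner{p_j-p_{j-1},\,\bar Q_j-Q}.
\]
By \eqref{eq:smooth}, $0\le V^\star(s)-F_j(Q)\le\norm{\hat Q_j-Q}_\infty^2/(2\beta)$. With \eqref{eq:qbounds}, \eqref{eq:moments}, and independence, this shows that both terms have second moment $O(v^2/n_j^2)$. Thus
\[
\E X^2=O\Bigl(v^2\sum_{j\ge1}n_j^{-1/2}\Bigr)=O(H^{-1/2})\le1 .
\]
In particular $X$ is integrable. Its mean telescopes, and $\E F_j(Q)\to V^\star(s)$, so
\[
\E X=\sum_{j\ge1}\E(F_j-F_{j-1})(Q)=V^\star(s)-\E F_0(Q).
\]
Since $\E[Y(a)-c(p_0)]=\E F_0(Q)$, the estimator is unbiased. The term $Y(a)-Q(a)$ is centred given $(a,p_0,X)$, so
\[
\operatorname{Var}U(s)=\E\bigl(Y(a)-Q(a)\bigr)^2+\E\bigl(Q(a)-c(p_0)-V^\star(s)+X\bigr)^2\le(H-|s|)v_1 .
\]

\textbf{Cost.}
One call to $U$ makes on average at most $1+\sum_{j\ge1}7Kn_j^{-1/2}\le1+1/H$ direct recursive calls. The expected total number of calls is therefore $O(H)$. Each accounts for at most one reward observation and one use of Proposition~\ref{prop:fine}.
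\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:unbiased}, the vector $Y$ at the root is an unbiased estimate of $Q^\star(s_0,\cdot)$. Each coordinate has variance at most $v$, and its expected cost is at most $\Gamma_0=\exp(\kappa H+O(H^{1-\theta/5}))$.

To respect the budget exactly, we make independent attempts $i=1,2,\dots$. Attempt $i$ averages $N_i=\lfloor T/(8^i\Gamma_0)\rfloor$ copies of $Y$, and is abandoned if it would use more than $T/2^i$ simulations. If $N_i=0$, it returns the zero vector. Let $\hat Q$ be the output of the first attempt that finishes.

By Markov's inequality, attempt $i$ is abandoned with probability at most $4^{-i}$. It is therefore reached with probability at most $2^{-i(i-1)}$. If it were never abandoned, its mean squared error in $\norm{\cdot}_\infty$ would be at most $Kv/N_i$ when $N_i\ge1$, and at most $H^2$ when $N_i=0$. In both cases this is at most $2Kv\,8^i\Gamma_0/T$. Hence
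\[
\E\norm{\hat Q-Q^\star(s_0,\cdot)}_\infty^2\le\frac{2Kv\,\Gamma_0}T\sum_{i\ge1}8^i\,2^{-i(i-1)}=O\Bigl(\frac{H^3\Gamma_0}T\Bigr).
\]
Recommend $\hat Q$, $\hat V=F(\hat Q)$, and $\hat\pi=\nabla F(\hat Q)$. The four bounds follow from \eqref{eq:qbounds} and Jensen's inequality, since $\theta/5=\alpha^2/200$.
\end{proof}

\section{Deferred proofs}\label{app:deferred}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
\textbf{General bounds.}
Let $P$ be a uniformly random vertex and $\bar P=u$. The numerator in \eqref{eq:kappa} is $\log K$, and the denominator is at most $1+c_{\max}$. This gives the lower bound in part 1.

Take a weakly convergent maximising sequence of ensembles. Its limit $(P,\bar P)$ may take infinitely many values. It still satisfies $\E[P\mid\bar P]=\bar P$, because the identities $\E[(P-\bar P)f(\bar P)]=0$ for continuous $f$ pass to the limit. By continuity its ratio is $\kappa>0$, so $P\ne\bar P$ with positive probability. Strong convexity then gives $\E c(P)>\E c(\bar P)$. The denominator equals
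\[
\max\{\E c(P),\ 1+\E c(P)-\E c(\bar P)\},
\]
which exceeds $1$. The numerator is at most $\log K$, so $\kappa<\log K$.

\textbf{Uniform sampling.}
For the same limit, the numerator is at most $\log K-\E h(P)$, with equality only if $\bar P=u$ almost surely. The denominator is at least $\max\{1,\E c(P)\}$, with strict inequality if $\E c(\bar P)<1$. When $c(u)<1$, at least one of these two inequalities is strict. By continuity,
\[
\kappa<\frac{\log K-\E h(P)}{\max\{1,\E c(P)\}}\le\ku .
\]
A symmetric convex function is minimised at $u$, so $c(u)=0$ for symmetric $\Omega$. For negative entropy, $\ku=\sup_{0\le x\le\log K}x/\max\{1,x/\omega\}=\min\{\omega,\log K\}$.

\textbf{Relative and negative entropy.}
Let $c=\KL(\cdot\,\|\,\pi_{\mathrm{ref}})/\omega$. For an ensemble, let $I$ be the numerator in \eqref{eq:kappa} and let $q=\E\bar P$. Then $\E c(P)=\E c(\bar P)+I/\omega$, so the ratio is
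\[
\frac{I}{I/\omega+\max\{1,\E c(\bar P)\}}.
\]
By Jensen's inequality, $I\le h(q)$ and $\E c(\bar P)\ge c(q)$. Both are equalities when $\bar P=q$ and $P=\mathbf e_a$ with $a\sim q$. This gives the second row of Table~\ref{tab}. For $\pi_{\mathrm{ref}}=u$ the maximum is at $q=u$, which gives the first row. In that case $c_{\max}=(\log K)/\omega$, so the lower bound in part 1 is attained.

\textbf{Tsallis entropy.}
Let $P$ be uniform on a uniformly random set of $k=\lceil\log K\rceil$ actions, and let $\bar P=u$. Then $c(P)\le1/(2\omega k)$, so
\[
\kappa\ge\frac{\log(K/k)}{1+1/(2\omega k)}\ge\log\frac Kk-\frac{\log K}{2\omega k}\ge\log K-\log\lceil\log K\rceil-\frac1{2\omega}.\qedhere
\]
\end{proof}

\end{document}
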